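# Quadratic Bottleneck Spanning Trees and Graph Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Punnen and Zhang proved that the recognition version of the quadratic bottleneck spanning tree problem (QBST) is NP-complete on bipartite graphs with 0–1 costs. We give a simpler proof by a direct reduction from 3-colorability. It uses no gadgets and establishes the theorem already for the graphs $K_{3,n}$, with nonzero costs only on pairs of adjacent edges. The same construction shows that approximating QBST on $K_{3,n}$ within any fixed factor is NP-hard. The number three is best possible unless P = NP: on bipartite graphs with at most two nodes on one side, QBST is polynomially solvable.

**Keywords:** combinatorial optimization; bottleneck problems; spanning trees; conflict pairs; graph coloring

## 1. INTRODUCTION

Let $G$ be a connected simple graph with at least three nodes, and let $\mathfrak{F}$ be the family of its spanning trees. Each unordered pair $\{x,y\}$ of distinct edges has a nonnegative rational cost $f(\{x,y\})$. The quadratic bottleneck spanning tree problem (QBST) is

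$$\underset{T\in\mathfrak{F}}{\text{Minimize}}\quad g(T)=\max\{f(\{x,y\}) : x,y\in T,\ x\neq y\}.$$

Its recognition version, RQBST, has a number $K$ as an additional input and asks whether some $T\in\mathfrak{F}$ satisfies $g(T)\le K$. With 0–1 costs and $K=0$, the question is whether some spanning tree avoids a given list of conflict pairs.

The main hardness theorem of Punnen and Zhang [9, Theorem 10] states that RQBST is NP-complete on bipartite graphs with 0–1 costs. Their reduction is from the directed Hamiltonian path problem. Spanning trees with conflict pairs were also studied by Darmann et al. [5] and Zhang et al. [10]. Kanté et al. [8] proved hardness on complete graphs when conflicting edges must be adjacent, and Barros et al. [2] proved it on bipartite planar subcubic graphs. The work closest to ours, and the simplest earlier argument known to us, is that of Ćustić et al. [4, Theorems 3 and 5], who reduce 3-SAT to the problem on fan-stars and on ladders.

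In this paper, we prove the theorem of [9] by reading a spanning tree of $K_{3,n}$ as a coloring of $n$ nodes with three colors. Two familiar ideas are involved. The first, used in [4], is that a spanning tree must choose an edge from every cut, while conflict pairs can keep these choices consistent. The second is that a coloring is an assignment of objects to classes that keeps incompatible objects apart, as in scheduling with incompatible jobs [3]. Our observation is that the graph of all such assignments can itself serve as the QBST instance, since one isolated node suffices to turn an assignment into a tree. We have not seen this reduction in the literature. Section 2 gives the proof and compares it with those of [4, 9]. Section 3 shows that two nodes on one side are not enough for hardness, unless P = NP.

We write $uv$ for the edge joining $u$ and $v$, and identify a tree with its edge set. A 3-coloring of a graph assigns one of the colors $1,2,3$ to each node so that adjacent nodes receive different colors. The only external result needed in Section 2 is that deciding whether a graph has a 3-coloring is NP-complete [6].

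## 2. THE REDUCTION FROM 3-COLORABILITY

**THEOREM 1:** RQBST is NP-complete on bipartite graphs with 0–1 costs. This holds even if $G=K_{3,n}$ and all pairs of nonadjacent edges have cost 0.

**PROOF:** A spanning tree is a certificate that can be checked in polynomial time, so RQBST is in NP.

Let $H$ be a graph to be 3-colored. Add to $H$ an isolated node $s$, which does not affect 3-colorability. Let $G$ be the complete bipartite graph between the nodes of $H$ and the three colors. Put

$$f(\{uc,\,vc\})=1\quad\text{for every edge } uv \text{ of } H \text{ and every color } c,$$

give all other pairs cost 0, and take $K=0$. This instance has the stated form and is built in polynomial time.

Suppose $T$ is a spanning tree with $g(T)=0$. Every node $v$ of $H$ has a neighbor in $T$, and that neighbor is a color. Give $v$ any such color. If the ends of an edge $uv$ of $H$ both received $c$, then $T$ would contain the pair $\{uc,vc\}$ of cost 1. Hence we have a 3-coloring.

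Conversely, given a 3-coloring, join $s$ to all three colors and join every other node of $H$ to its own color. The result $T$ is a star with leaves attached, so it is a spanning tree of $G$. Two nodes adjacent in $H$ are both different from $s$ and have different colors, so they have no common neighbor in $T$. Hence $g(T)=0$. □

The inapproximability result [9, Corollary 11] follows on the same graphs. Call a spanning tree $\epsilon$-optimal if its value is at most $\epsilon$ times the optimum.

**COROLLARY 2:** For every fixed $\epsilon>1$, finding an $\epsilon$-optimal solution of QBST is NP-hard, even on $K_{3,n}$ with positive integer costs.

**PROOF:** Fix an integer $B>\epsilon$. In the instance above, replace the costs 0 and 1 by 1 and $B$, respectively. Every spanning tree now has value 1 or $B$, and the optimum is 1 exactly when $H$ is 3-colorable. Since $B>\epsilon$, every $\epsilon$-optimal tree is optimal, so its value decides whether $H$ is 3-colorable. □

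Let us compare Theorem 1 with the two closest proofs.

The reduction in [9] splits each node of a digraph into two nodes joined by an edge. One must show that a tree of value 0 is a Hamiltonian path of the split graph, and then convert it into a directed Hamiltonian path. In the conversion, the tree may contain all the splitting edges or miss one of them. Both steps are left to the reader in [9], and neither has a counterpart above. To recover a coloring, we use only the fact that a spanning tree has no isolated node.

The fan-star reduction in [4] is also short. It builds a three-node gadget for each clause, and completes the edges of the true literals to a spanning tree with edges from the gadgets. Fan-stars contain triangles, so a different construction is needed for the bipartite statement. The ladder construction in [4] provides one, but it uses conflicts between nonadjacent edges, and its verification is omitted as analogous. In Theorem 1 there is no gadget or completion step. The graph $G$ depends only on the number of nodes of $H$, it is bipartite by definition, and the cost-1 pairs at each color are simply a copy of the edges of $H$.

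The results of [2, 4, 5] impose other restrictions, such as planarity or very few conflicts per edge, which Theorem 1 does not give.

## 3. A POLYNOMIALLY SOLVABLE CASE

We now show that the smaller side of $K_{3,n}$ cannot be reduced further. This section is not needed for Theorem 1. We use the fact that 2-SAT, the satisfiability problem with at most two literals per clause, can be solved in linear time, with a satisfying assignment returned when one exists [1]. Fixing a small part of a solution and leaving the rest to 2-SAT is a standard technique; see [7] for its use on conflict-free cuts.

**THEOREM 3:** Let $G$ be a connected bipartite graph with at most two nodes on one side and $n$ nodes on the other. Then QBST on $G$, with arbitrary costs, can be solved with $O(n^3\log n)$ operations.

**PROOF:** If one side is a single node, then $G$ is its own unique spanning tree. So let the sides be $\{a,b\}$ and $V$, with $|V|=n\ge 2$.

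A spanning tree has $n+1$ edges, and each has exactly one end in $V$. Thus one node $s\in V$ is joined in the tree to both $a$ and $b$, and every other node of $V$ is a leaf. Conversely, every edge set of this form is a spanning tree.

Fix $K$ and a common neighbor $s$ of $a$ and $b$ in $G$. Introduce a Boolean variable $X_e$ for each edge $e$, and the following clauses:

1. the unit clauses $X_{sa}$ and $X_{sb}$;
2. for each $v\in V\setminus\{s\}$, the disjunction of the variables of the one or two edges at $v$;
3. the clause $\neg X_e\vee\neg X_{e'}$ for each pair with $f(\{e,e'\})>K$.

The incidence vector of any spanning tree $T$ with $sa,sb\in T$ and $g(T)\le K$ satisfies these clauses. Conversely, given a satisfying assignment, keep $sa$, $sb$ and one true edge at every other node of $V$. This gives a spanning tree $T$, and $g(T)\le K$ by the clauses of the third type.

The formula is a 2-SAT instance with $O(n^2)$ clauses. By trying every $s$, we find a tree with $g(T)\le K$, or learn that none exists, in $O(n^3)$ operations. The optimum is one of the $O(n^2)$ pair costs. Sorting these costs and performing binary search on $K$, as in the threshold algorithm of [9], gives the stated bound. □

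## 4. CONCLUSION

The NP-completeness of RQBST on bipartite graphs with 0–1 costs follows from a direct encoding of 3-colorability on $K_{3,n}$. The encoding also shows that approximation within any fixed factor is NP-hard on these graphs. Together with Theorem 3, it determines how large the smaller side of a bipartite graph must be for hardness to appear: QBST is polynomially solvable with at most two nodes on that side, and NP-hard with three.

## REFERENCES

[1] B. Aspvall, M.F. Plass, and R.E. Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, Inform Process Lett 8 (1979), 121–123.

[2] B.J.S. Barros, L.S. Ochi, R.G.S. Pinheiro, and U.S. Souza, On conflict-free spanning tree: Algorithms and complexity, Algorithmic Aspects in Information and Management (AAIM), Springer, 2022.

[3] H.L. Bodlaender, K. Jansen, and G.J. Woeginger, Scheduling with incompatible jobs, Discrete Appl Math 55 (1994), 219–232.

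[4] A. Ćustić, R. Zhang, and A.P. Punnen, The quadratic minimum spanning tree problem and its variations, Discrete Optim 27 (2018), 73–87. Theorem numbers refer to arXiv:1603.04451.

[5] A. Darmann, U. Pferschy, J. Schauer, and G.J. Woeginger, Paths, trees and matchings under disjunctive constraints, Discrete Appl Math 159 (2011), 1726–1735.

[6] M.R. Garey, D.S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, Theoret Comput Sci 1 (1976), 237–267.

[7] S. Kalyanasundaram and S. Kumar, Conflict-free cuts: Exploring the boundaries of tractability, arXiv:2611.15846, 2026.

[8] M.M. Kanté, C. Laforest, and B. Momège, Trees in graphs with conflict edges or forbidden transitions, Theory and Applications of Models of Computation (TAMC), Springer, 2013, pp. 343–354.

[9] A.P. Punnen and R. Zhang, Quadratic bottleneck problems, Naval Res Logist 58 (2011), 153–164.

[10] R. Zhang, S.N. Kabadi, and A.P. Punnen, The minimum spanning tree problem with conflict constraints and its variations, Discrete Optim 8 (2011), 191–205.
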